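# Strategic Apple Tasting with Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenders and employers learn from data that their own decisions distort: applicants adjust their features to pass the published rule, and outcomes are seen only for those who pass. Strategic apple tasting models this interaction with linear rewards in dimension $d$ over $T$ rounds. For adversarially chosen applicants, the best published regret bound is $\tilde O(T^{(d+1)/(d+2)})$. However, that algorithm takes time exponential in $d$, and sublinear regret in polynomial time was left as an open problem. In this work, we show that the minimax regret is $\min\{\sqrt{dT},T^{3/4}\}$ up to a factor $O(\log^{3/2}T)$, for every dimension, horizon, and known manipulation budget. This is also the optimal rate with truthful applicants. Our algorithm runs in polynomial time, tolerates an adaptive adversary, and accepts an applicant who passes either of two random linear tests. Keeping both tests in one plane yields an unbiased regression gradient, computed from manipulated reports, whose second moment does not grow with the dimension. We further show that every deterministic algorithm has linear regret.

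## 1 Introduction

When a decision rule is public, the people it evaluates can respond to it. A loan applicant may rearrange their accounts to reach the approval threshold without becoming more likely to repay. In addition, the lender observes repayment only for approved loans. Harris, Podimata, and Wu [11] combined these effects in the model of *strategic apple tasting*. An agent with true context $x_t$ may move a distance $\delta$ to be accepted. Acceptance, written $O_t=1$, gives the principal an expected gain $y_t=\theta^\top x_t-r_0$, where $\theta$ is unknown. The principal is compared with one who knows $\theta$ and sees the true contexts:

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\max\{y_t,0\}-O_ty_t\big).\tag{1}$$

The difficulty is that, near the decision boundary, a context and its reward are never observed together. Rejected agents reveal their context but no reward. Accepted agents reveal a reward, but those who moved all land on the boundary, which hides how far they came. Regression on reports is therefore biased, and discarding manipulated reports can leave no data at all. For adversarial agents, Harris et al. instead run EXP3 on a grid of policies, and they ask whether a polynomial-time algorithm can have sublinear regret. We answer this question with the optimal rate.

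This paper makes four contributions:

- *Failure of Deterministic Rules*: We show that any deterministic principal can be forced to have linear regret, even when $\theta$ is one of two known vectors.
- *Regression from Manipulated Reports*: We construct a random policy, made of at most two linear tests, that gives unbiased estimates of the gradient and curvature of a weighted squared loss at the agent's *true* context.
- *Optimal Regret*: We use these estimates in a Newton method with regret $O(\min\{\sqrt{dT},T^{3/4}\}\log^{3/2}T)$ against adaptive adversaries. The bound does not depend on $\delta$, and it matches a lower bound up to the logarithmic factor.
- *Broader Feedback Models*: The same guarantee holds when the reward for rejection is unknown and changes adversarially. It also extends to nonlinear links such as the logistic one.

### 1.1 Related Work

**Strategic Classification.** Hardt et al. [9] formalized classification of agents who manipulate their features. Ahmadi et al. [3] gave a Perceptron for this setting, and we use their device of shifting a threshold by the budget, as do Harris et al. [11]. Later work occasionally accepts everyone to obtain unmanipulated examples [4] and sharpens the guarantees of randomized learners [14]. These works observe every label. Kleine Buening et al. [16] study a different bandit model, in which the arms misreport their contexts.

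**Selective Labels.** Observing labels only after acceptance is known as apple tasting [13] or selective labels [17]. Kilbertus et al. [15] show that retraining deterministic threshold rules can fail under this feedback. With truthful agents, our problem is a two-action linear contextual bandit, for which the rates $\sqrt{dT}$ and $T^{3/4}$ are known [1, 5, 7]. With strategic agents, the closest work is [11], whose bounds we recall in Sec. 2. Zhao et al. [19] obtain square-root regret for i.i.d. strategic agents with Massart label noise.

**Estimation by Randomization.** Our algorithm builds on several known ideas. Deployed rules serve as instruments in [10], and centered randomization removes an unknown baseline in [8]. Gradients are estimated by random perturbation in [6], and Gaussian parameter samples drive exploration in [2]. Our update is an Online Newton Step [12] with estimated curvature, as in Lattimore and György [18]. Perturbing all $d$ parameters in the usual way costs a factor $d$ in variance. The main new ingredient here is an estimator that avoids this factor despite manipulation.

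## 2 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm, $\|z\|_\Gamma=\sqrt{z^\top\Gamma z}$ for a positive definite $\Gamma$, and $\mathbf 1\{\cdot\}$ for an indicator. The principal knows $d\ge1$, $T\ge2$, the budget $\delta\ge0$, and a constant $r_0\in[-1,1]$. The unknown parameter satisfies $\|\theta\|_2\le1$.

**Strategic Apple Tasting.** Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary chooses a hidden context $x_t$ with $\|x_t\|_2\le1$ and a baseline $b_t\in[-1,1]$. It may randomize and use the entire past, but not the principal's randomness in round $t$.
2. The principal posts a closed acceptance set $S_t\subseteq\mathbb R^d$.
3. If $x_t$ is within distance $\delta$ of $S_t$, the agent reports a nearest point $x_t'\in S_t$ and $O_t=1$. Otherwise, $x_t'=x_t$ and $O_t=0$.
4. The principal observes $x_t'$ and the reward $R_t=b_t+O_ty_t+\varepsilon_t$, where $y_t=\theta^\top x_t-r_0$.

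Given everything that precedes it, the noise $\varepsilon_t$ has mean zero and variance at most one. Step 3 is the lazy best response of [11], with reports allowed anywhere in $\mathbb R^d$.

**Feedback Models.** Apple tasting is the case in which $b_t=r_0$ and rejections are noiseless, so their rewards carry no information. In the bandit variant of [11], action $a\in\{0,1\}$ has mean reward $x_t^\top\theta^{(a)}$. After halving the rewards, this is the case $b_t=x_t^\top\theta^{(0)}/2$, $\theta=(\theta^{(1)}-\theta^{(0)})/2$, and $r_0=0$.

**Known Guarantees.** Against an oblivious adversary, Harris et al. [11] obtain expected regret $\tilde O(T^{(d+1)/(d+2)})$ in exponential time. For i.i.d. contexts with density bounded below and $\delta<1$, they obtain $\tilde O(\min\{d^{5/2}(1-\delta)^{-d/2}\sqrt T,\ dT^{2/3}\})$. Our protocol includes both kinds of contexts.

## 3 Deterministic Rules under Manipulation

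With truthful agents, a deterministic principal can reach square-root regret by accepting whenever an upper confidence bound is positive. One might hope to handle manipulation by widening that bound to cover every context consistent with a report. The following example rules out all such methods.

**Proposition 3.1.** *Let $d\ge1$, $\delta=1$, and $r_0=9/20$. For every deterministic principal, there is an apple-tasting instance with an adaptive adversary and binary rewards on acceptance such that $\mathbb E[\mathrm{Reg}_T]\ge T/80$.*

*Proof.* Let $\mathbf e_1$ be the first basis vector and $c=\mathbf e_1/2$. Consider two worlds, with $\theta=\mathbf e_1$ and $\theta=\frac45\mathbf e_1$. An accepted agent yields a Bernoulli reward with mean $\theta^\top x$. The gain of $c$ is $1/20$ in the first world and $-1/20$ in the second. Fix one tie-breaking rule for nearest points. The adversary can compute $S_t$ from the past, and it uses the first case below that applies.

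*Case 1: some context with first coordinate zero would be accepted.* Send that context in both worlds. The reward is zero and the regret is $9/20$ in both.

*Case 2: $c$ would be rejected.* Send $c$ in both worlds. The regret in the first world is $1/20$.

*Case 3: $c$ would be accepted, with report $z$.* Since $\|z-c\|_2\le1$, the point $z-z_1\mathbf e_1$ lies in the unit ball. Case 1 does not apply, so this point would be rejected, which gives $|z_1|>1$ and hence $z_1>1$. Let $p$ be the point of the segment $[c,z]$ with first coordinate $3/4$. It is within distance $1/2$ of $c$, so it lies in the unit ball. By the triangle inequality and its equality case, its unique nearest point in $S_t$ is $z$. Send $c$ in the first world, and send $c$ or $p$ with equal probability in the second. In both worlds the report is $z$ and the reward is Bernoulli with mean $1/2$. The expected regret in the second world is $1/40$.

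The observations have the same law in both worlds, and the two expected regrets add up to at least $1/40$ per round. One world therefore has expected regret at least $T/80$. ∎

The example works because good agents can be pooled with bad ones whenever the boundary is predictable. Next, we randomize the boundary so that agents who would be accepted anyway cancel in expectation.

## 4 A Two-Test Approach

We would like to compare outcomes under two thresholds that differ by about our uncertainty in the agent's gain. However, the thresholds must be posted before the agent is seen. We handle this with two tests. The first is a plausible classifier. The second is an alternative route to acceptance, so raising its threshold never rejects an agent who can pass the first. We can thus draw this threshold across all scales and select the relevant scale afterwards by importance weighting. Both normals lie in one plane, so agents have no reason to alter their other coordinates. Proofs for this section are in Appendix A.

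**Definition 4.1 (Shifted Test).** For $n\ne0$ and $a\in\mathbb R$, let $H(n,a)=\{z:n^\top z\ge a+\delta\|n\|_2\}$.

An agent can reach $H(n,a)$ exactly when its true context satisfies $n^\top x\ge a$.

Set $\ell=\log(20T)$, $\tau=1/(20T)$, $K=10^5$, and $M=60K$. We use the probability density and score

$$\phi(z)=30(z-1)^2(2-z)^2,\qquad \psi(z)=-\phi'(z)/\phi(z),\qquad z\in(1,2),$$

both extended by zero. For nonzero $a\in\mathbb R^3$, let $f(a)$ be the value at zero of the continuous density of $a_0\alpha_0+a_1\alpha_1+a_2\alpha_2$, where the $\alpha_i$ are independent with density $\phi$. This value is the integral of a polynomial over a polygon, so it takes $O(1)$ arithmetic operations to compute.

**Definition 4.2 (Probe).** Given $\mu\in\mathbb R^d$ and a positive definite $\Gamma$, a probe plays one round and returns a scalar $\hat k$ and a vector $h$. All random draws are independent.

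1. Draw $w_1,w_2\sim\mathcal N(\mu,\Gamma)$ and set $m_i(z)=w_i^\top z-r_0$. Let $u_1,u_2\in\mathrm{span}(w_1,w_2)$ satisfy $w_i^\top u_j=\mathbf 1\{i=j\}$. If $d=1$, take $u_1=1/w_1$ and $u_2=0$ instead.
2. Draw $\alpha_1,\alpha_2\sim\phi$, draw $s$ with density $1/(\ell s)$ on $[\tau,1]$, and toss a fair coin. On heads, post $H(w_1,r_0)$. On tails, post
$$H(w_1,r_0)\ \cup\ H\big(\alpha_1w_1+\alpha_2w_2,\ (\alpha_1+\alpha_2)r_0+s\big).$$
3. Observe the report $x'$, the decision $O$, and the reward $R$. Compute
$$\bar x=x'-m_1(x')u_1-m_2(x')u_2,\qquad \nu=\max\{\tau,\|\bar x\|_\Gamma/M\},$$
$$\chi=\mathbf 1\{\|u_1\|_\Gamma\le K,\ \|u_2\|_\Gamma\le K,\ \nu\le1/2\}.$$
4. On heads, return
$$\hat k=2\chi(1-O)\,f\big(-\nu,m_1(x'),m_2(x')\big),\qquad h=-\hat k\,(\mu^\top x'-r_0)\,x'.$$
On tails, set $\alpha_0=s/\nu$ and $W=\ell\alpha_0\phi(\alpha_0)$. Return $\hat k=0$ and $h=2RG$, where
$$G=\chi W\big(\psi(\alpha_1)u_1+\psi(\alpha_2)u_2-\psi(\alpha_0)\bar x/\nu\big).$$

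Heads rounds use the features of rejected agents, with the prediction in place of the missing label. Tails rounds use the rewards. The two fit together because $\bar x$ is unaffected by manipulation.

**Claim 4.3.** *Let $x$ be the true context. Almost surely,*

$$x=\bar x+m_1(x)u_1+m_2(x)u_2.\tag{2}$$

*On heads, $O=1$ if and only if $m_1(x)\ge0$. On tails, $O=1$ if and only if $m_1(x)\ge0$ or $\alpha_1m_1(x)+\alpha_2m_2(x)\ge s$.*

**Theorem 4.4 (One-round estimates).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix a context $x$, a baseline $b$, a vector $\mu$ with $\|\mu\|_2\le1$, and a positive definite $\Gamma$. Write $\hat y=\mu^\top x-r_0$, $\sigma=\|x\|_\Gamma$, and $k=\mathbb E[\hat k]$. Then:*

*(i) $\mathbb E[h]=k\,xx^\top(\theta-\mu)$.*

*(ii) $\mathbb E\|h\|_\Gamma^2\le C_0\ell$. Almost surely, $0\le\hat k\le80T$ and $(\hat k\sigma)^2\le C_0$.*

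*(iii) If $\max\{|\hat y|,1/T\}\le\sigma\le4$, then $k\ge c_0/\sigma$.*

By (i), $-h$ is an unbiased gradient of the loss $\frac k2(x^\top\mu-x^\top\theta)^2$, with the weight $k$ held fixed. Since $\hat k>0$ only after a rejection, the matrix $\hat k\,x'x'^\top$ is an unbiased estimate of the curvature. Part (ii) has no dependence on $d$. Part (iii) shows that the weight is large once the sampling width $\sigma$ reaches the predicted margin. This margin is unknown in advance, so we also randomize the width.

**Definition 4.5 (Probing Newton Method).** Set

$$\lambda=\min\{d,\sqrt T\},\qquad \eta=\sqrt{\lambda/(T\ell)},\qquad L=\lceil\log_2(2T)\rceil,$$

and let $q_j\propto4^{-j}$ be a probability distribution on $\{0,\dots,L\}$. Start from $\mu_1=0$ and $V_1=\lambda I$. In round $t$, draw $j\sim q$ and run a probe with inputs $\mu_t$ and $4^jV_t^{-1}$. Set $\hat k_t=\hat k/q_j$ and $h_t=h/q_j$, and update

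$$V_{t+1}=V_t+\eta\hat k_t\,x_t'x_t'^\top,\qquad \mu_{t+1}=\operatorname*{arg\,min}_{\|\mu\|_2\le1}\big\|\mu-\mu_t-\eta V_{t+1}^{-1}h_t\big\|_{V_{t+1}}.$$

A round takes $O(d^3)$ arithmetic operations and one projection onto the unit ball, which reduces to a one-dimensional root search.

Let $\mathbb E_t$ denote expectation given the past and $(x_t,b_t)$. Define

$$\hat y_t=\mu_t^\top x_t-r_0,\qquad e_t=\hat y_t-y_t,\qquad v_t=\|x_t\|_{V_t^{-1}},\qquad D_t=\max\{v_t,|\hat y_t|\}.$$

**Lemma 4.6 (Cost of one round).** *Let $\mathrm{reg}_t$ be the $t$-th term of Eq. (1). Then $\mathbb E_t[\mathrm{reg}_t]\le|e_t|+4v_t$. If $v_t>0$, then also*

$$\mathbb E_t[\mathrm{reg}_t]\le\frac{3(e_t^2+v_t^2)}{D_t}.$$

By Theo. 4.4(iii), the regression weight is at least of order $1/D_t$ unless $v_t$ is negligible. The regret of a round is therefore paid for by a decrease in the estimation error or by an increase in $\log\det V_t$. This gives our main result.

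**Theorem 4.7 (Regret of the Probing Newton Method).** *There is an absolute constant $C$ such that, for all $d\ge1$, $T\ge2$, $\delta\ge0$, and every adversary of Sec. 2, the method of Def. 4.5 satisfies*

$$\mathbb E[\mathrm{Reg}_T]\le C\min\{\sqrt{dT},\,T^{3/4}\}\,\log^{3/2}(20T).$$

Besides the adversarial case, this also improves the i.i.d. guarantees of [11]. It needs no density assumption and removes the factor $(1-\delta)^{-d/2}$.

### 4.1 Matching the Rate from Below

The standard construction for truthful agents [1, 5] remains valid under manipulation. We include it to identify the minimax rate.

**Theorem 4.8.** *For all $d\ge1$, $T\ge2$, $\delta\ge0$, and every randomized principal, there is an apple-tasting instance with $r_0=0$, fixed contexts, and standard Gaussian noise on acceptance such that*

$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{16}\min\{\sqrt{dT},\,T^{3/4}\}.$$

This bound allows arbitrary acceptance sets and includes $\delta=0$. Together, Theos. 4.7 and 4.8 show that manipulation raises the minimax regret by at most a factor $O(\log^{3/2}T)$.

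## 5 Discussion

**Form of the Policy.** The protocol of [11] allows any policy, but their algorithms post a single halfspace, partly because best responses to nonlinear policies can be hard to compute. Our policies are unions of at most two halfspaces, and an agent best responds by moving to the nearer one. We do not know whether a single halfspace can attain the optimal rate.

**Agent Behavior.** The proof uses three properties of the response: agents who can reach acceptance do so, rejected agents report truthfully, and accepted agents move within the span of the posted normals. Theo. 4.7 therefore also holds when agents overshoot the boundary along a normal by any amount within their budget.

**Limitations.** We assume a known Euclidean budget shared by all agents, as in [11]. Unknown or unequal budgets would change the acceptance events in Claim 4.3. Our guarantee is in expectation, the constants are large, and the logarithmic gap between the bounds remains open. Appendix B treats known nonlinear links, but general reward classes are not covered.

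## 6 Conclusion

We studied online decisions in which agents manipulate their features and outcomes are observed selectively. Deterministic rules can be prevented from learning in this setting. Two random linear tests are enough to recover unbiased regression updates at the true contexts, with a second moment that does not grow with the dimension. The resulting polynomial-time algorithm attains the minimax regret of strategic apple tasting up to logarithmic factors.

## A Proofs

### A.1 Proof of Claim 4.3

Almost surely, both posted normals are nonzero, and $w_1,w_2$ are linearly independent when $d\ge2$. The distance from $x$ to $H(n,a)$ is

$$\max\{0,\ \delta+(a-n^\top x)/\|n\|_2\},$$

which is at most $\delta$ exactly when $n^\top x\ge a$. The distance to a union is the smaller of the two distances. This gives the acceptance conditions.

Let $E=\mathrm{span}(w_1,w_2)$. A nearest point of a union of halfspaces is the projection onto one of them, so $x'-x\in E$. Every $p\in E$ satisfies $p=(w_1^\top p)u_1+(w_2^\top p)u_2$. For $d\ge2$, this holds because the difference of the two sides lies in $E$ and is orthogonal to $w_1$ and $w_2$. For $d=1$, it is immediate. Hence the map $z\mapsto z-m_1(z)u_1-m_2(z)u_2$ is constant on $x+E$. Evaluating it at $x$ and $x'$ gives Eq. (2). ∎

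### A.2 Proof of Theo. 4.4

We first record some facts about $\phi$. It is continuously differentiable on $\mathbb R$ and bounded by $2$. Moreover,

$$\int\psi\phi=0,\qquad \int\psi^2\phi=\int_1^2120(3-2z)^2\,dz=40.$$

Let $\tilde{\mathbb E}$ denote expectation over independent $\alpha_0,\alpha_1,\alpha_2\sim\phi$, and let $a\ne0$. Conditioning on the two variables with the smaller coefficients in absolute value gives

$$f(a)\le2/\max_i|a_i|.\tag{3}$$

For each $i$ and each $\zeta\in\mathbb R$, a change of variables gives

$$\tilde{\mathbb E}\,\mathbf 1\{a^\top\alpha+\zeta a_i\ge0\}=\int\mathbf 1\{a^\top\alpha\ge0\}\,\phi(\alpha_i-\zeta)\prod_{j\ne i}\phi(\alpha_j)\,d\alpha.$$

Differentiating at $\zeta=0$, we obtain

$$\tilde{\mathbb E}\big[\psi(\alpha_i)\mathbf 1\{a^\top\alpha\ge0\}\big]=a_if(a).\tag{4}$$

For parts (i) and (ii), condition on $w_1,w_2$. By Eq. (2), the quantities $\bar x$, $\nu$, and $\chi$ are then fixed: they do not depend on the coin, on $s$, or on $\alpha_1,\alpha_2$. If $\chi=0$, both outputs vanish, so suppose $\chi=1$. Write $m_i=m_i(x)$, $a=(-\nu,m_1,m_2)$, and $y=\theta^\top x-r_0$.

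Since $[\nu,2\nu]\subseteq[\tau,1]$, every $\phi$-integrable function $g$ satisfies

$$\mathbb E[Wg(\alpha_0)]=\int_\tau^1\phi(s/\nu)\,g(s/\nu)\,\frac{ds}\nu=\int_1^2\phi(z)g(z)\,dz.$$

Thus multiplication by $W$ turns expectations over $(s,\alpha_1,\alpha_2)$ into $\tilde{\mathbb E}$. Also, $0\le W\le4\ell$.

**Part (i).** On tails, $\mathbb E[G]=0$ because each score has mean zero. If $m_1\ge0$, then $O=1$ always, and so $\mathbb E[GO]=0$. If $m_1<0$, then $O=\mathbf 1\{a^\top\alpha\ge0\}$, and Eqs. (4) and (2) give

$$\mathbb E[GO]=f(a)\,(m_1u_1+m_2u_2+\bar x)=f(a)\,x.$$

Let $k_w=f(a)\mathbf 1\{m_1<0\}$. The noise has conditional mean zero, so on tails

$$\mathbb E[RG]=b\,\mathbb E[G]+y\,\mathbb E[GO]=k_w\,y\,x.$$

On heads, the agent is rejected exactly when $m_1<0$, and in that case $x'=x$. Hence $\hat k=2k_w$ and $h=-2k_w\hat yx$. Averaging over the coin gives $\mathbb E[\hat k]=k_w$ and

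$$\mathbb E[h]=k_w(y-\hat y)x=k_w\,xx^\top(\theta-\mu).$$

Averaging over $w_1,w_2$ proves (i).

**Part (ii).** Eq. (3) gives $\hat k\le4/\nu\le80T$. By Eq. (2),

$$\sigma\le M\nu+K|m_1|+K|m_2|\le3M\max_i|a_i|,$$

so Eq. (3) also gives $\hat k\sigma\le12M$. Since $|\hat y|\le2$, on heads we have $\|h\|_\Gamma\le24M$.

On tails, the three scores are independent and centered under $\tilde{\mathbb E}$. Therefore

$$\mathbb E\|G\|_\Gamma^2\le4\ell\cdot40\big(\|u_1\|_\Gamma^2+\|u_2\|_\Gamma^2+\|\bar x/\nu\|_\Gamma^2\big)\le480M^2\ell.$$

Given all the draws and the report, the second moment of $R$ is at most $3^2+1=10$. Averaging over the coin,

$$\mathbb E\|h\|_\Gamma^2\le\tfrac12(24M)^2+\tfrac12\cdot4\cdot10\cdot480M^2\ell\le10^4M^2\ell.$$

This proves (ii) with $C_0=10^4M^2$.

**Part (iii).** We first show that $\mathbb P(\|u_i\|_\Gamma>K)\le1/K$ for each $i$. Suppose $d\ge2$, condition on $w_2$, and let $P$ be the orthogonal projection onto $w_2^\perp$. Then $u_1=Pw_1/\|Pw_1\|_2^2$. Let $\rho^2>0$ be the largest eigenvalue of $P\Gamma P$, with unit eigenvector $z=Pz$. We have

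$$\|u_1\|_\Gamma\le\frac{\rho}{\|Pw_1\|_2}\le\frac{\rho}{|z^\top w_1|}.$$

The variable $z^\top w_1$ is Gaussian with variance $\rho^2$, so it lies in $(-\rho/K,\rho/K)$ with probability at most $1/K$. The argument for $u_2$ is symmetric. For $d=1$, the same argument applies to $u_1$ with $P=1$, while $u_2=0$.

The scores $m_1,m_2$ are independent with law $\mathcal N(\hat y,\sigma^2)$. Consider the event

$$-m_1\in[\sigma,\tfrac54\sigma],\qquad m_2\in[\sigma,\tfrac54\sigma],\qquad \|u_1\|_\Gamma\le K,\qquad\|u_2\|_\Gamma\le K.$$

Since $|\hat y|\le\sigma$, each of the first two conditions asks a standard Gaussian to lie in an interval of length $1/4$ inside $[-9/4,9/4]$. The density there exceeds $0.031$. The event thus has probability at least $(0.031/4)^2-2/K\ge4\cdot10^{-5}$.

On this event, Eq. (2) gives $\|\bar x\|_\Gamma\le\sigma+\frac52K\sigma\le3K\sigma$. Since $\tau\le\sigma/20$, it follows that $\nu\le\sigma/20\le1/5$, and so $\chi=1$. Furthermore,

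$$f(a)=\frac1{m_2}\,\tilde{\mathbb E}\,\phi\!\left(\frac{\alpha_1|m_1|+\alpha_0\nu}{m_2}\right).$$

Whenever $\alpha_1\in[1.35,1.45]$, the argument of $\phi$ lies in $[1.08,1.92]$, where $\phi\ge\phi(1.08)>0$. Hence, on the event,

$$k_w=f(a)\ge\frac{4\,\phi(1.08)}{5\sigma}\int_{1.35}^{1.45}\phi.$$

As $\hat k\ge0$ everywhere, multiplying by the probability of the event proves (iii). ∎

### A.3 Proof of Lemma 4.6

We omit the index $t$. Let $Z=2^j$ for the sampled $j$. The definition of $q$ gives $\mathbb E[Z]\le2$ and $\mathbb P(Z\ge z)\le z^{-2}$ for all $z>0$. We can write $m_i(x)=\hat y+Zvg_i$, where $g_1,g_2$ are standard Gaussians independent of $Z$.

By Claim 4.3, rejection implies $m_1(x)<0$, and acceptance implies $\max_im_i(x)\ge0$. The regret is either zero or $|y|$. If it is positive, then $y\,m_i(x)\le0$ for some $i$, and for that $i$,

$$|y|\le|m_i(x)-y|\le|e|+Zv|g_i|.$$

Bounding $|g_i|$ by $|g_1|+|g_2|$ and taking expectations proves the first inequality.

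For the second, suppose first that $y\hat y\le0$. Then $|y|$ and $|\hat y|$ are both at most $|e|$, so

$$|y|D\le\max\{|e|v,e^2\}\le e^2+v^2.$$

Now suppose that $y\hat y>0$. Positive regret requires $Zv|g_i|\ge|\hat y|$ for some $i$. Conditioning on $g_i$ and using the tail bound for $Z$, this has probability at most $\min\{1,2v^2/\hat y^2\}\le2v^2/D^2$. The expected regret is then at most

$$(|\hat y|+|e|)\frac{2v^2}{D^2}\le\frac{2v^2+2|e|v}{D}\le\frac{3(e^2+v^2)}D.\qquad∎$$

### A.4 Proof of Theo. 4.7

Since $V_t\succeq\lambda I$, we have $v_t\le\lambda^{-1/2}\le1$ and $D_t\le2$. Since $\hat k_t>0$ only after a rejection, the update equals $V_{t+1}=V_t+\eta\hat k_tx_tx_t^\top$.

**Combining the scales.** Let $k_t=\mathbb E_t[\hat k_t]$. By importance weighting, $k_t$ is the sum of the weights $k$ from Theo. 4.4 over the $L+1$ scales. Part (i) gives

$$\mathbb E_t[h_t]=-k_te_tx_t.\tag{5}$$

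We have $q_j4^j\ge3/4$, so $\sum_j(q_j4^j)^{-1}\le\frac43(L+1)\le2\ell$. At scale $j$, the probe uses $\Gamma=4^jV_t^{-1}$. With $Q=2C_0\ell^2$, part (ii) therefore gives

$$\mathbb E_t\|h_t\|_{V_t^{-1}}^2\le Q,\qquad \mathbb E_t[\hat k_t^2v_t^2]\le Q.\tag{6}$$

Let $\mathcal T=\{t:v_t\ge1/T\}$. For $t\in\mathcal T$, we have $2^Lv_t\ge2\ge D_t\ge v_t$. Some scale thus satisfies $2^jv_t\in[D_t,2D_t]$, and part (iii) applies to it. Consequently,

$$k_t\ge\frac{c_0}{2D_t}\qquad\text{for }t\in\mathcal T.\tag{7}$$

**Estimation error.** Let $\Phi_t=\|\mu_t-\theta\|_{V_t}^2$, so that $\Phi_1\le\lambda$. Projection onto a convex set containing $\theta$ cannot increase the distance to $\theta$. Expanding the square and using $V_{t+1}^{-1}\preceq V_t^{-1}$,

$$\Phi_{t+1}\le\Phi_t+\eta\hat k_te_t^2+2\eta(\mu_t-\theta)^\top h_t+\eta^2\|h_t\|_{V_t^{-1}}^2.$$

By Eqs. (5) and (6), $\mathbb E_t[\Phi_{t+1}]\le\Phi_t-\eta k_te_t^2+\eta^2Q$. Summing over rounds,

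$$\mathbb E[\Phi_t]\le\lambda+\eta^2QT\ \text{ for all }t,\qquad \mathbb E\sum_tk_te_t^2\le\frac\lambda\eta+\eta QT.\tag{8}$$

**Growth of the determinant.** The matrix determinant lemma and the inequality $\log(1+u)\ge u-u^2/2$ for $u\ge0$ give

$$\mathbb E_t\log\frac{\det V_{t+1}}{\det V_t}=\mathbb E_t\log(1+\eta\hat k_tv_t^2)\ge\eta k_tv_t^2-\frac{\eta^2Q}2,$$

where we used Eq. (6) and $v_t\le1$. Also, $\hat k_t\le80T\cdot\frac43\cdot4^L\le1707\,T^3$. Since $\eta\le1\le\lambda$, this implies $V_{T+1}\preceq\lambda(20T)^4I$. Hence

$$\mathbb E\sum_tk_tv_t^2\le\frac{4d\ell}\eta+\frac{\eta QT}2.\tag{9}$$

**Total regret.** For $t\notin\mathcal T$, the Cauchy–Schwarz inequality gives $|e_t|\le\sqrt{\Phi_t}/T$. We apply the first bound of Lemma 4.6 to these rounds and the second bound to the others. By Eq. (8) and Jensen's inequality,

$$\mathbb E[\mathrm{Reg}_T]\le3\,\mathbb E\sum_{t\in\mathcal T}\frac{e_t^2}{D_t}+3\,\mathbb E\sum_{t\in\mathcal T}\frac{v_t^2}{D_t}+\sqrt{\lambda+\eta^2QT}+4.$$

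Our choice of $\eta$ gives $\lambda/\eta=\sqrt{\lambda T\ell}$ and $\eta QT=2C_0\sqrt{\lambda T}\,\ell^{3/2}$. By Eqs. (7) and (8), the first term is $O(\sqrt{\lambda T}\,\ell^{3/2})$.

If $\lambda=d$, Eqs. (7) and (9) give the same bound for the second term. If $\lambda=\sqrt T$, we instead use $v_t^2/D_t\le v_t\le\lambda^{-1/2}$, which bounds the second term by $3T/\sqrt\lambda=3\sqrt{\lambda T}$.

The remaining terms are $O(\sqrt{\lambda\ell})$. Finally, $\sqrt{\lambda T}=\min\{\sqrt{dT},T^{3/4}\}$. ∎

### A.5 Proof of Theo. 4.8

Let $p=\min\{d,\lfloor\sqrt T\rfloor\}$, $n=\lfloor T/p\rfloor\ge p$, and $\Delta=1/(2\sqrt n)$. Present each of the first $p$ basis vectors $n$ times in a fixed order, and use the zero context in the remaining rounds. Draw $\theta_1,\dots,\theta_p$ independently and uniformly from $\{-\Delta,\Delta\}$, and set the other coordinates to zero. Then $\|\theta\|_2^2=p/(4n)\le1$. With a fixed tie-breaking rule, each report and decision is a function of the posted set and the round.

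Consider two parameters that differ only in coordinate $i$. Their reward laws differ in at most $n$ rounds, with Kullback–Leibler divergence at most $2\Delta^2$ in each. By the chain rule, the divergence between the two laws of the transcript is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In a round whose context is the $i$-th basis vector, the two parameters require opposite decisions, so the two error probabilities add up to at least $1/2$. Each error costs $\Delta$. The regret averaged over $\theta$ is therefore at least

$$\frac{pn\Delta}4=\frac{p\sqrt n}8\ge\frac1{16}\sqrt{T\min\{d,\sqrt T\}},$$

where we used $n\ge T/(2p)$ and $p\ge\frac12\min\{d,\sqrt T\}$. Some value of $\theta$ attains at least this average. ∎

## B Extension to Nonlinear Links

Suppose the gain from acceptance is $g(y_t)$ rather than $y_t$, in both the reward and the regret. Here $g$ is known, $g(0)=0$, and $0<\kappa\le g'\le1$ on $[-2,2]$. This includes binary labels from a logistic model, with $r_0$ the break-even score.

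**Proposition B.1.** *On heads, return $h=-\hat k\,g(\mu^\top x'-r_0)\,x'$, and use $\kappa\eta$ in place of $\eta$ in the update of $V_t$. The bound of Theo. 4.7 then holds with $C/\kappa$ in place of $C$.*

*Proof.* The function $g$ preserves signs and satisfies $|g(z)|\le|z|$. Hence Lemma 4.6 and parts (ii) and (iii) of Theo. 4.4 are unchanged. The proof of part (i) now gives $\mathbb E_t[h_t]=k_t(g(y_t)-g(\hat y_t))x_t$, and so $(\mu_t-\theta)^\top\mathbb E_t[h_t]\le-\kappa k_te_t^2$. The two recursions of Appendix A.4 become

$$\mathbb E_t[\Phi_{t+1}]\le\Phi_t-\kappa\eta k_te_t^2+\eta^2Q,\qquad \mathbb E_t\log\frac{\det V_{t+1}}{\det V_t}\ge\kappa\eta k_tv_t^2-\frac{\eta^2Q}2.$$

The bounds on the sums in Eqs. (8) and (9) grow by the factor $1/\kappa$, and the rest of the proof applies as written. ∎
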